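# A Converse Stability Theorem for First Order Port-Hamiltonian Systems with Nonlinear Boundary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order port-Hamiltonian systems on an interval with static m-monotone boundary feedback are studied. Strict dissipation at one end point is known to imply exponential stability for all Lipschitz continuous Hamiltonian densities. For systems with at least two waves travelling in each direction and no zero order term, one $C^\infty$ density is constructed for which this condition is also necessary, simultaneously for all feedbacks acting separately at the two ends. The feedbacks which stabilise for all Lipschitz densities and all dissipative zero order terms are characterised, in the complex case for any number of waves and in the real case for at least two in each direction. Finally, a two-component wave equation with smooth monotone feedback is given whose resolvent is uniformly Lipschitz on the closed right half-plane and whose linearisations are uniformly exponentially stable, but which has no uniform decay on any ball around the origin.

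## 1 Introduction

Many exponential stability results for the port-Hamiltonian equation

$$\frac{\partial x}{\partial t}=P_1\frac{\partial(\mathcal Hx)}{\partial\zeta}+P_0\mathcal Hx,\qquad t\ge0,\ \zeta\in(0,1), \tag{1.1}$$

with $x(t,\zeta)\in\mathbb K^d$ and $\mathbb K=\mathbb R$ or $\mathbb C$, rest on one criterion. It asks that the closed loop operator $A$ dissipate strictly at one of the end points $j\in\{0,1\}$, i.e. for some $\kappa>0$

$$\operatorname{Re}(Ax\mid x)_{\mathcal H}\le-\kappa|(\mathcal Hx)(j)|^2,\qquad x\in D(A). \tag{1.2}$$

For linear boundary conditions the criterion goes back to [12] and [18], and it was extended to densities of bounded variation in [14]. Augner [1, Theorem 5.1] proved it for nonlinear m-monotone feedback and Lipschitz continuous $\mathcal H$. Since (1.2) is a property of the boundary condition alone, the same feedback then works for all such $\mathcal H$ and all dissipative $P_0$. We call a feedback with this property *universally stabilising*, and we ask how far (1.2) can be weakened.

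For linear feedback and a given density, exponential stability has been characterised in [17] and [9] by means of the Gearhart-Greiner-Prüss Theorem. For nonlinear feedback there is a detailed theory of the homogeneous string damped at one end [3], and there are general results on asymptotic and semi-uniform stability [5, 11]. We are not aware of a converse to Augner's theorem.

Let $d_+$ and $d_-$ be the numbers of positive and negative eigenvalues of $P_1$. For static m-monotone feedback with equilibrium $0$ we prove the following.

1. If $d_+,d_-\ge2$, there is one $C^\infty$ density, arbitrarily close to a constant, such that for $P_0=0$ a feedback acting separately at the two ends is exponentially stabilising *if and only if* (1.2) holds (Theorem 5.1).
2. For feedback which may couple the ends, let $Z$ be the cone of boundary values in whose direction the feedback is asymptotically lossless. If $d_+,d_-\ge2$, the feedback is universally stabilising exactly when there is an end at which all elements of $Z$ vanish. If $\min\{d_+,d_-\}\le1$, it suffices that each element of $Z$ vanishes at some end, and for $\mathbb K=\mathbb C$ this is also necessary (Theorem 5.5).
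3. The methods of [1] are motivated by the lack of a nonlinear Gearhart-Greiner-Prüss Theorem. We show that its literal nonlinear analogue is false in the class (1.1), already for $d=4$ with smooth density and smooth, globally Lipschitz feedback (Theorem 6.1).

The reason for the threshold in $d_\pm$ is that a nonlinear damper may be ineffective at certain amplitudes only. If the left damper saturates and the right one has a dead zone, a wave escapes both only by arriving in tall narrow pulses on the left and with small amplitude on the right. A single wave family essentially keeps its amplitude, so this cannot happen when $\min\{d_+,d_-\}=1$. With two families in each direction, a suitable smooth medium converts one shape into the other and back.

Section 2 fixes the setting and Section 3 contains the sufficient conditions. The density is constructed in Section 4 and used for the converse results in Section 5. Section 6 treats the wave equation announced in item 3.

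## 2 Some Background on Monotone Boundary Conditions

The Hermitian invertible matrix $P_1$ is fixed. A pair $(\mathcal H,P_0)$ is *admissible* if $\mathcal H:[0,1]\to\mathbb K^{d\times d}$ is Lipschitz continuous with Hermitian positive definite values and $P_0\in\mathbb K^{d\times d}$ satisfies $P_0+P_0^*\le0$.

Write $P_1=LJL^*$ with $J=\operatorname{diag}(I_{d_+},-I_{d_-})$. Replacing $x,\mathcal H,P_0$ by $L^{-1}x$, $L^*\mathcal HL$, $L^{-1}P_0L^{-*}$, we assume from now on that $P_1=J$. Vectors are split accordingly as $\xi=(\xi^+,\xi^-)$.

On $X=L_2(0,1)^d$ with $\|x\|_{\mathcal H}^2=(x\mid\mathcal Hx)_{L_2}$, let $\mathfrak Ax$ be the right-hand side of (1.1), with $D(\mathfrak A)=\{x:\mathcal Hx\in H^1(0,1)^d\}$. A *solution* on $[0,T]$ is a function $x\in W^1_\infty(0,T;X)\cap L_\infty(0,T;D(\mathfrak A))$ with $\dot x=\mathfrak Ax$. No boundary condition is implied. We always write

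$$z=\mathcal Hx,\qquad v=(v_0,v_1)=(z|_{\zeta=0},z|_{\zeta=1}),\qquad Q(v)=v_0^*Jv_0-v_1^*Jv_1 .$$

Integration by parts gives

$$2\operatorname{Re}(\mathfrak Ax\mid x)_{\mathcal H}=-Q(v)+2\operatorname{Re}(P_0z\mid z)_{L_2}\le-Q(v). \tag{2.1}$$

**Definition 2.1.** A *monotone boundary condition* is a set $\Gamma\subseteq\mathbb K^d\times\mathbb K^d$ which contains $0$ and is maximal with the property that $Q(v-\tilde v)\ge0$ for all $v,\tilde v\in\Gamma$. It is *separated* if $\Gamma=\Gamma_0\times\Gamma_1$.

Put $a=(v_0^+,v_1^-)$ and $b=(v_1^+,v_0^-)$, so that $Q(v)=|a|^2-|b|^2$. By Kirszbraun's Theorem the monotone boundary conditions are the graphs $b=F(a)$ of the nonexpansive maps $F:\mathbb K^d\to\mathbb K^d$ with $F(0)=0$.

**Remark 2.2.** These are exactly the conditions $\mathfrak Bx\in-\phi(\mathfrak Cx)$ of [1], with $(\mathfrak A,\mathfrak B,\mathfrak C)$ impedance passive, $\phi$ m-monotone and $0\in\phi(0)$. Given $\Gamma$, take $\mathfrak Bx=(b-a)/\sqrt2$ and $\mathfrak Cx=(b+a)/\sqrt2$. Conversely, the operators of [1] are maximal dissipative. Testing (2.1) with functions of prescribed trace and arbitrarily small norm shows that their sets of traces satisfy Definition 2.1.

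**Theorem 2.3** ([1, Theorem 4.3], see also [16]). *For admissible $(\mathcal H,P_0)$ and a monotone boundary condition $\Gamma$, the restriction $A$ of $\mathfrak A$ to $\{x\in D(\mathfrak A):v\in\Gamma\}$ is densely defined and m-dissipative. It generates a strongly continuous contraction semigroup $(S(t))_{t\ge0}$ on $X$ with $S(t)0=0$. For $x_0\in D(A)$ the orbit $S(\cdot)x_0$ is a solution and is bounded in $D(\mathfrak A)$.*

Along such an orbit the norm does not increase, and by (2.1)

$$\int_0^\infty Q(v(t))\,dt\le\|x_0\|_{\mathcal H}^2. \tag{2.2}$$

Let

$$\nu(t)=\sup_{x\ne0}\frac{\|S(t)x\|_{\mathcal H}}{\|x\|_{\mathcal H}}\le1 .$$

The semigroup is *exponentially stable* if $\nu(t)\le Me^{\omega t}$ for some $M\ge1$ and $\omega<0$. This holds as soon as $\nu(T)<1$ for one $T$. We call $\Gamma$ *universally stabilising* if the semigroup is exponentially stable for every admissible pair.

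**Definition 2.4.** The *lossless cone* of $\Gamma$ is

$$Z=\{v\in\overline{\mathbb R_+\Gamma}:Q(v)=0\}.$$

With $V_j=\{v:v_j=0\}$ we consider the following conditions.

- $(\mathrm D_j)$: there is $\kappa>0$ with $Q(v)\ge\kappa|v_j|^2$ for all $v\in\Gamma$.
- (U): $Z\subseteq V_0$ or $Z\subseteq V_1$.
- (W): $Z\subseteq V_0\cup V_1$.

By the test in Remark 2.2, $(\mathrm D_j)$ is equivalent to (1.2). Clearly $(\mathrm D_j)\Rightarrow(\mathrm U)\Rightarrow(\mathrm W)$. For linear $\Gamma$ the cone $Z$ is the null space of the semidefinite form $Q|_\Gamma$, so (W) implies $(\mathrm D_0)$ or $(\mathrm D_1)$. The conditions therefore differ only for nonlinear feedback.

The next lemma is the multiplier computation of [1], which follows an idea from [2].

**Lemma 2.5.** *For a solution on $[0,T]$ put $E=\int_0^T\|x\|_{\mathcal H}^2dt$, $E_j=\int_0^T|v_j|^2dt$ and $m=\max_{[0,T]}\|x\|_{\mathcal H}^2$. With $C$ depending only on $(\mathcal H,P_0)$,*

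$$E_0+E_1\le C(E+m),\qquad E\le C(E_j+m)\quad(j=0,1).$$

**Proof.** For real $\eta\in C^1[0,1]$,

$$\frac d{dt}(x\mid\eta Jx)_{L_2}=\big[\eta z^*\mathcal H^{-1}z\big]_0^1-\int_0^1z^*(\eta'\mathcal H^{-1}+\eta R)z\,d\zeta,$$

where $R=(\mathcal H^{-1})'-2\operatorname{Re}(\mathcal H^{-1}JP_0)$ is bounded. Integrate over $[0,T]$. The choice $\eta=2\zeta-1$ gives the first estimate. The choices $\eta=-e^{-\lambda\zeta}$ and $\eta=e^{\lambda\zeta}$ with large $\lambda$ give the second for $j=0$ and $j=1$, respectively. ∎

**Example 2.6 (Wave Equation).** Consider $\rho w_{tt}=(\mathcal Tw_\zeta)_\zeta$ for $w\in\mathbb K^n$, with Lipschitz continuous positive definite matrices $\rho$ and $\mathcal T$. Put $\sigma=\mathcal Tw_\zeta$ and $z^\pm=(w_t\pm\sigma)/\sqrt2$. This yields (1.1) with $d_\pm=n$, $P_0=0$ and

$$\mathcal H^{-1}=\frac12\begin{pmatrix}\rho+\mathcal T^{-1}&\rho-\mathcal T^{-1}\\ \rho-\mathcal T^{-1}&\rho+\mathcal T^{-1}\end{pmatrix}.$$

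For $y=(y_0,y_1)=(w_t(0),w_t(1))$ and $u=(u_0,u_1)=(-\sigma(0),\sigma(1))$ one has

$$Q(v)=-2\operatorname{Re}(u\mid y),\qquad|v_j|^2=|u_j|^2+|y_j|^2 .$$

Thus $u=-\phi(y)$ is a monotone boundary condition for every continuous monotone $\phi$ with $\phi(0)=0$.

## 3 Stabilisation under Weaker Dissipation Conditions

**Theorem 3.1.** *Let $(\mathcal H,P_0)$ be admissible and $\Gamma$ a monotone boundary condition. The semigroup is exponentially stable in each of the following cases.*

1. *Condition (U) holds.*
2. *Condition (W) holds, and for every $\zeta$ all negative eigenvalues of $\mathcal H(\zeta)J$ coincide.*

*In the second case "negative" may be replaced by "positive". In particular, (W) suffices whenever $\min\{d_+,d_-\}\le1$.*

The second part needs two lemmas. The first uses monotonicity to compare two different points of $\Gamma$.

**Lemma 3.2.** *Assume (W). For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that*

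$$\min\{|v_0|,|\tilde v_1|\}^2\le\varepsilon(|v|^2+|\tilde v|^2)+C_\varepsilon(Q(v)+Q(\tilde v)),\qquad v,\tilde v\in\Gamma .$$

**Proof.** Suppose that $v^n,\tilde v^n\in\Gamma$ violate the inequality with $C_\varepsilon=n$, and put $R_n^2=|v^n|^2+|\tilde v^n|^2$. Along a subsequence, $v^n/R_n\to v\in Z$ and $\tilde v^n/R_n\to\tilde v\in Z$, with $v_0\ne0$ and $\tilde v_1\ne0$. By (W) we have $v_1=0=\tilde v_0$. Hence $Q(v\pm\tilde v)=Q(v)+Q(\tilde v)=0$.

Let $a,\tilde a$ be the $a$-parts of $v^n,\tilde v^n$. The parallelogram law gives the usual midpoint estimate for nonexpansive maps,

$$\Big|F\Big(\frac{a+\tilde a}2\Big)-\frac{F(a)+F(\tilde a)}2\Big|^2\le\frac{|a-\tilde a|^2-|F(a)-F(\tilde a)|^2}4=\frac{Q(v^n-\tilde v^n)}4=o(R_n^2).$$

So $(v^n+\tilde v^n)/2$ has distance $o(R_n)$ from $\Gamma$, and $(v+\tilde v)/2\in Z$. Both components of this vector are nonzero, contradicting (W). ∎

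Now let $d_-\ge1$ and suppose that $-c(\zeta)$ is the only negative eigenvalue of $\mathcal H(\zeta)J$. This matrix is self-adjoint for the inner product defined by $\mathcal H(\zeta)^{-1}$, and its spectrum stays away from $0$. Hence $c$ and the spectral projection $\Pi(\zeta)$ belonging to $-c(\zeta)$ are Lipschitz continuous. Moreover $\xi^*J\xi>0$ for $0\ne\xi\in\ker\Pi(\zeta)$. Put

$$\tau(\zeta)=\int_0^\zeta c(s)^{-1}ds,\qquad\tau_1=\tau(1).$$

**Lemma 3.3.** *In this situation let $x=S(\cdot)x_0$ with $x_0\in D(A)$, and put $r=\|x_0\|_{\mathcal H}$ and $\beta_j(t)=|\Pi(j)v_j(t)|$. With $C$ independent of $x_0$, for a.e. $t\ge0$,*

$$\beta_0(t)\le C(\beta_1(t+\tau_1)+r),\qquad\beta_1(t+\tau_1)\le C(\beta_0(t)+r).$$

**Proof.** The function $z$ is continuous and lies in $H^1((0,T)\times(0,1))$ for every $T$. So $z^t(\zeta)=z(t+\tau(\zeta),\zeta)$ lies in $H^1(0,1)$ for a.e. $t$. From $z_t=\mathcal HJz_\zeta+\mathcal HP_0z$ we get

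$$(\Pi z^t)'=(\Pi'+c^{-1}\Pi\mathcal HP_0)z^t. \tag{3.1}$$

Integrate the inequality $\partial_t(z^*\mathcal H^{-1}z)\le\partial_\zeta(z^*Jz)$ over $\{(s,\zeta):t<s<t+\tau(\zeta)\}$. Together with Lemma 2.5 this gives

$$\int_0^1(z^t)^*\mathcal H^{-1}(I+c^{-1}\mathcal HJ)z^t\,d\zeta\le\|x(t)\|_{\mathcal H}^2+\int_t^{t+\tau_1}|v_1|^2ds\le Cr^2 .$$

The matrix $I+c^{-1}\mathcal HJ$ vanishes on $\operatorname{ran}\Pi$ and has eigenvalues at least $1$ on $\ker\Pi$. Hence $\|(I-\Pi)z^t\|_{L_2}\le Cr$. Now apply Gronwall's Lemma to (3.1), starting from either end. ∎

**Proof of Theorem 3.1.** Let $x=S(\cdot)x_0$ with $x_0\in D(A)$ and $r=\|x_0\|_{\mathcal H}$. In Lemma 2.5 we then have $m=r^2$ and $T\|x(T)\|_{\mathcal H}^2\le E\le Tr^2$. All constants below are independent of $x_0$ and $T$, and they depend on $\varepsilon$ only where indicated.

*First case.* Let $Z\subseteq V_j$. By compactness of the unit sphere, for every $\varepsilon>0$ there is $C_\varepsilon$ with

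$$|v_j|^2\le\varepsilon|v|^2+C_\varepsilon Q(v),\qquad v\in\Gamma.$$

Lemma 2.5 and (2.2) give $E\le C\varepsilon(E+r^2)+C(C_\varepsilon+1)r^2$. For small $\varepsilon$ we obtain $E\le C'r^2$, hence $\nu(T)^2\le C'/T$. Under $(\mathrm D_j)$ the constant $C'$ depends on $\Gamma$ only through $\kappa$.

*Second case.* If $d_-=0$, then $|v_0|=|v_1|$ on $Z$. So (W) gives $Z=\{0\}$ and the first case applies. Let $d_-\ge1$. Then

$$|v|^2\le C\big(|\Pi(0)v_0|^2+|\Pi(1)v_1|^2+Q(v)\big),\qquad v\in\Gamma. \tag{3.2}$$

Otherwise $Z$ would contain a unit vector with $v_j\in\ker\Pi(j)$ for both $j$. By (W) one component vanishes, so the other satisfies $v_j^*Jv_j=0$, which is impossible.

Put $h_\varepsilon(t)=\varepsilon|v(t)|^2+C_\varepsilon Q(v(t))$ with $C_\varepsilon$ from Lemma 3.2. By Lemma 2.5 and (2.2),

$$\int_0^Th_\varepsilon\,dt\le(C\varepsilon(T+1)+C_\varepsilon)r^2. \tag{3.3}$$

Lemma 3.3 bounds the larger of $\beta_0(t)$ and $\beta_1(t+\tau_1)$ in terms of the smaller one and $r$, and Lemma 3.2 bounds the smaller one. Thus

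$$\beta_0(t)^2+\beta_1(t+\tau_1)^2\le C\big(r^2+h_\varepsilon(t)+h_\varepsilon(t+\tau_1)\big).$$

By (3.2) there is $C_1$, independent of $\varepsilon$, such that

$$|v(t)|^2\le C_1\big(r^2+h_\varepsilon(t-\tau_1)+h_\varepsilon(t)+h_\varepsilon(t+\tau_1)\big),\qquad\text{a.e. }t\ge\tau_1 .$$

Since $\int_0^{\tau_1}|v|^2dt\le Cr^2$, it follows from (3.3) that

$$\int_0^T(|v|^2-C_1r^2)_+\,dt\le(C\varepsilon T+C_\varepsilon')r^2. \tag{3.4}$$

It remains to estimate the truncations $g_j=\min\{|v_j|^2,C_1r^2\}$. By Lemma 3.2,

$$g_0(t)g_1(s)\le C_1r^2(h_\varepsilon(t)+h_\varepsilon(s)).$$

Integrating over $(0,T)^2$ and enlarging $C$ and $C_\varepsilon'$ if necessary, we find

$$\int_0^Tg_0\,dt\int_0^Tg_1\,ds\le(C\varepsilon T+C_\varepsilon')Tr^4. \tag{3.5}$$

Let $\delta(T)=\inf_{\varepsilon>0}(C\varepsilon+C_\varepsilon'/T)$, which tends to $0$ as $T\to\infty$. Since $|v_j|^2\le g_j+(|v|^2-C_1r^2)_+$, estimates (3.4) and (3.5) give

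$$\min\{E_0,E_1\}\le\big(\delta(T)+\delta(T)^{1/2}\big)Tr^2 .$$

By Lemma 2.5, $\nu(T)^2\le C(\delta(T)+\delta(T)^{1/2}+T^{-1})\to0$.

The statement for positive eigenvalues follows by the reflection $\zeta\mapsto1-\zeta$. ∎

**Example 3.4 (Saturation and Dead Zone).** In Example 2.6 let $\phi(y)=(\operatorname{sat}y_0,\ y_1-\operatorname{sat}y_1)$, where $\operatorname{sat}$ is the projection onto the unit ball. Both $(\mathrm D_0)$ and $(\mathrm D_1)$ fail, but (W) holds. Indeed, let $v^k\in\Gamma$ and $v^k/|v^k|\to v\in Z$. If $(v^k)$ has a bounded subsequence, the left damper forces $v_0=0$. Otherwise the right damper forces $v_1=0$. So this feedback exponentially stabilises every scalar string with Lipschitz coefficients.

**Example 3.5.** For the real scalar string let $\phi$ be the gradient of the convex function $\frac12(|y|-y_0)^2$. Then $\Gamma$ is a closed cone on which $Q=2(|y|-y_0)^2$, so $Z\subseteq V_1$. The points $y=(1,s)$ with $s\to0$ show that $(\mathrm D_0)$ and $(\mathrm D_1)$ fail. Thus for coupled ends (U) is strictly weaker than (1.2).

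## 4 A Density with Prescribed Transfer Matrices

In this section $d_+,d_-\ge2$ and $P_0=0$. For a block diagonal density let $\Phi_\omega$ solve

$$\Phi_\omega'=i\omega J\mathcal H^{-1}\Phi_\omega,\qquad\Phi_\omega(0)=I\qquad(\omega\in\mathbb R).$$

These matrices are unitary, and $z=e^{i\omega t}\Phi_\omega(\zeta)\xi$ solves $\mathcal H^{-1}z_t=Jz_\zeta$.

Let $G=SU(d_+)\times SU(d_-)$, realised by block diagonal matrices. Put $\mathcal I_n=\{1,\dots,n\}$ if $\mathbb K=\mathbb R$, and $\mathcal I_n=\{\pm1,\dots,\pm n\}$ if $\mathbb K=\mathbb C$.

**Proposition 4.1.** *Every neighbourhood of $I$ in $C^\infty([0,1];\mathbb K^{d\times d})$ contains a block diagonal density $\mathcal H_*$ with the following property. For all $n\in\mathbb N$, $(U_k)\in G^{\mathcal I_n}$ and $\varepsilon>0$ there is $\Omega\ge2\pi$ such that*

$$|\Phi_{k\Omega}(1)-U_k|<\varepsilon,\qquad k\in\mathcal I_n .$$

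**Remark 4.2.** The difference $\mathcal H_*-I$ vanishes to infinite order at a point where infinitely many non-commuting layers accumulate. This is the pattern of Rellich's smooth matrix function without continuous eigenvectors, see [8, Section II.5]. The interpolation argument in the next lemma is borrowed from ensemble control [10].

Let $\mathcal B$ be the real vector space of Hermitian block diagonal matrices over $\mathbb K$ whose two blocks have trace zero.

**Lemma 4.3.** *Every element of $G^{\mathcal I_n}$ is a finite product of elements $(e^{ikB})_{k\in\mathcal I_n}$ with $B\in\mathcal B$.*

**Proof.** A connected Lie group is generated by any family of one-parameter subgroups whose generators generate its Lie algebra [7]. Let $\mathfrak g$ be the Lie algebra of $G$, let $\mathfrak p=i\mathcal B$, and let $\mathfrak k$ be the span of $[\mathfrak p,\mathfrak p]$.

If $\mathbb K=\mathbb C$, then $\mathfrak p=\mathfrak k=\mathfrak g$. If $\mathbb K=\mathbb R$, the commutation relations of the Pauli matrices in each coordinate plane show that $\mathfrak k=\mathfrak{so}(d_+)\oplus\mathfrak{so}(d_-)$, that $[\mathfrak k,\mathfrak p]$ spans $\mathfrak p$, and that $\mathfrak g=\mathfrak k\oplus\mathfrak p$.

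In both cases the Lie algebra generated by the elements $(ikB)_k$ therefore contains $(k^lY)_k$ for odd $l$ and $Y\in\mathfrak p$, and for even $l\ge2$ and $Y\in\mathfrak k$. The powers $k^l$, $l\ge1$, span all real functions on $\{\pm1,\dots,\pm n\}$. On $\{1,\dots,n\}$ the odd powers alone do so, and so do the even powers with $l\ge2$. Hence the generated algebra is $\mathfrak g^{\mathcal I_n}$. ∎

**Proof of Proposition 4.1.** Choose targets $U^l\in G^{\mathcal I_{n_l}}$, $l\ge1$, such that for each $n$ every element of some countable dense subset of $G^{\mathcal I_n}$ occurs infinitely often. By Lemma 4.3 there are products

$$W_l(s)=e^{isB_{l,m_l}}\cdots e^{isB_{l,1}},\qquad B_{l,\mu}\in\mathcal B,$$

with $W_l(k)=U^l_k$ for $k\in\mathcal I_{n_l}$.

In $(1-2^{1-l},1-2^{-l})$ choose real test functions $\chi_{l,1},\dots,\chi_{l,m_l}$ of integral $1$, with disjoint supports ordered from left to right. Put

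$$N_l=\sum_\mu\chi_{l,\mu}B_{l,\mu},\qquad\mathcal H_*^{-1}=I+J\sum_{l\ge1}\Omega_l^{-1}N_l .$$

Given $\delta\in(0,1)$ and $l_0\in\mathbb N$, we choose the numbers $\Omega_l\in2\pi\mathbb N$ successively so that

- (a) $\Omega_l^{-1}\|N_l\|_{C^{l+l_0}}\le\delta2^{-l}$;
- (b) $|W_l(k\Omega_j/\Omega_l)-I|\le2^{-l}$ for $j<l$ and $k\in\mathcal I_{n_j}$;
- (c) $|W_j(k\Omega_l/\Omega_j)-I|\le2^{-l}$ for $j<l$ and $k\in\mathcal I_{n_l}$.

Conditions (a) and (b) hold for all large $\Omega_l$. Condition (c) holds for arbitrarily large $\Omega_l\in2\pi\mathbb N$, by Dirichlet's simultaneous approximation theorem applied to the finitely many eigenvalues of the matrices $B_{j,\mu}/\Omega_j$ with $j<l$.

By (a), $\mathcal H_*$ is smooth and positive definite, and it lies in the given neighbourhood if $\delta$ is small and $l_0$ is large. Since $J$ commutes with $\mathcal B$,

$$\Phi_\omega(1)=e^{i\omega J}\lim_{j\to\infty}W_j(\omega/\Omega_j)\cdots W_1(\omega/\Omega_1).$$

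Take $\omega=k\Omega_l$ with $k\in\mathcal I_{n_l}$. Then $e^{i\omega J}=I$ and the $l$-th factor is $U_k^l$. All factors are unitary, so (b) and (c) give

$$|\Phi_{k\Omega_l}(1)-U^l_k|\le(l-1)2^{-l}+\sum_{j>l}2^{-j}=l2^{-l}.$$

The choice of the targets yields the assertion. ∎

## 5 A Converse Theorem for Static Feedback

We fix a density $\mathcal H_*$ as in Proposition 4.1. It does not depend on the boundary condition.

**Theorem 5.1.** *Let $d_+,d_-\ge2$, $\mathcal H=\mathcal H_*$ and $P_0=0$, and let $\Gamma$ be a monotone boundary condition.*

1. *If $Z$ contains nonzero vectors $(\xi_0,0)$ and $(0,\xi_1)$, then $\nu(t)=1$ for all $t\ge0$.*
2. *If $\Gamma$ is separated, the semigroup is exponentially stable if and only if $(\mathrm D_0)$ or $(\mathrm D_1)$ holds.*

The proof uses periodic solutions which almost satisfy the boundary condition. Our first lemma holds for all admissible pairs and all $d_\pm$.

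**Lemma 5.2.** *Let $\tilde x$ be a solution which is periodic with a period at most $1$. Let $\Delta^2$ be the mean of $\operatorname{dist}(\tilde v(t),\Gamma)^2$ over a period. With $C$ depending only on $(\mathcal H,P_0)$,*

$$\|S(t)\tilde x(s)\|_{\mathcal H}\ge\|\tilde x(s)\|_{\mathcal H}-C(1+t)\Delta,\qquad s,t\ge0 .$$

**Proof.** We may take $s=0$. Let $T\in[t,t+1]$ be a multiple of the period. The defect $e=|F(\tilde a)-\tilde b|$ satisfies $e\le\sqrt2\operatorname{dist}(\tilde v,\Gamma)$, so $\|e\|_{L_2(0,T)}^2\le2T\Delta^2$.

For $x=S(\cdot)x_0$ with $x_0\in D(A)$, apply (2.1) to $x-\tilde x$:

$$\frac d{dt}\|x-\tilde x\|_{\mathcal H}^2\le|F(a)-\tilde b|^2-|a-\tilde a|^2\le2e|a-\tilde a|+e^2 .$$

Let $m=\max_{[0,T]}\|x-\tilde x\|_{\mathcal H}^2$. Lemma 2.5 gives $\int_0^T|a-\tilde a|^2dt\le C(1+T)m$. The inequalities of Cauchy-Schwarz and Young then give

$$m\le2\|x_0-\tilde x(0)\|_{\mathcal H}^2+C(1+T)^2\Delta^2 .$$

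Let $x_0\to\tilde x(0)$. The claim follows because $\tilde x(T)=\tilde x(0)$ and the norm does not increase along orbits. ∎

Norms and Fourier coefficients on $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to normalised measure, and $\|\cdot\|$ denotes the $L_2(\mathbb T)$-norm. We call two real trigonometric polynomials $f_0,f_1$ a *matched pair* if they are nonzero, have mean zero and satisfy $|\hat f_0(k)|=|\hat f_1(k)|$ for all $k$. The density $\mathcal H_*$ converts one member of such a pair into the other.

**Lemma 5.3.** *Let $(f_0,f_1)$ be a matched pair, let $\xi_0,\xi_1\in\mathbb K^d$ be unit vectors with $\xi_j^*J\xi_j=0$, and let $\varepsilon>0$. There are $\Omega\ge2\pi$ and a smooth $\mathbb K^d$-valued solution $z$ of $\mathcal H_*^{-1}z_t=Jz_\zeta$ with period $2\pi/\Omega$ such that*

$$z(t,0)=f_0(\Omega t)\xi_0,\qquad|z(t,1)-f_1(\Omega t)\xi_1|\le\varepsilon\qquad(t\in\mathbb R),$$

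*and $\|z(s,\cdot)\|_{L_2}=\|f_0\|$ for some $s\ge0$.*

**Proof.** Let $n$ be the degree of $f_0$. We have $|\xi_j^\pm|=1/\sqrt2$, and $SU(d_\pm)$ acts transitively on spheres because $d_\pm\ge2$. So for $k\in\mathcal I_n$ there is $U_k\in G$ with $U_k\hat f_0(k)\xi_0=\hat f_1(k)\xi_1$. Take $\Omega$ from Proposition 4.1 with sufficiently small error, and put

$$z(t,\zeta)=\sum_{0<|k|\le n}\hat f_0(k)e^{ik\Omega t}\Phi_{k\Omega}(\zeta)\xi_0. \tag{5.1}$$

For $\mathbb K=\mathbb R$ the terms with indices $k$ and $-k$ are conjugate. Thus in both cases $z$ is $\mathbb K^d$-valued and has the required traces. Since the $\Phi_{k\Omega}(\zeta)$ are unitary, the continuous function $\|z(t,\cdot)\|_{L_2}^2$ has mean $\|f_0\|^2$, and it attains this value. ∎

We have no symmetry of $\Gamma$ at our disposal, and $\Gamma$ may be almost lossless only at isolated amplitudes. We therefore need signals with a single prescribed nonzero value.

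**Lemma 5.4.** *For all $R_0,R_1,\varepsilon>0$ there are disjoint measurable sets $\Sigma_0,\Sigma_1\subset\mathbb T$ and a matched pair $(f_0,f_1)$ with*

$$\|R_j\mathbf 1_{\Sigma_j}-f_j\|\le\varepsilon\|f_0\|,\qquad j=0,1 .$$

**Proof.** Let $\ell$ be prime and $M=\ell^2+\ell+1$. By Singer's Theorem [15] there is a set $\mathcal S\subset\mathbb Z/M\mathbb Z$ of $\ell+1$ elements such that every nonzero residue is a difference of two of them in exactly one way. Consequently

$$\Big|\sum_{s\in\mathcal S}e^{-2\pi iks/M}\Big|=\begin{cases}\sqrt\ell,&M\nmid k,\\ \ell+1,&M\mid k.\end{cases}$$

Take two primes $\ell_0,\ell_1$, with corresponding $M_j$ and $\mathcal S_j$, and put $N=R_0\sqrt{\ell_0}$. The finite sets $j+2\pi\mathbb Z/M_j\subset\mathbb T$, $j=0,1$, are disjoint. Let $\chi$ be the indicator function of an arc so short that its translates by all points of these two sets are disjoint. Let $\Sigma_j$ be the union of the translates by $j+2\pi\mathcal S_j/M_j$.

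Then $\hat{\mathbf 1}_{\Sigma_j}=\sigma_j\hat\chi$, where $|\sigma_j(k)|$ is given by the formula above. By computing the norm of the average of $M_j$ equidistant translates of $\chi$ we also get

$$\sum_{M_j\mid k}|\hat\chi(k)|^2=\|\chi\|^2/M_j .$$

Define real functions $g_j\in L_2(\mathbb T)$ by

$$\hat g_j(0)=0,\qquad\hat g_j(k)=N\hat\chi(k)\frac{\sigma_j(k)}{|\sigma_j(k)|}\quad(k\ne0).$$

Then $|\hat g_0|=|\hat g_1|$ and $\|g_0\|\ge N\|\chi\|/2$. Treating the multiples of $M_j$ separately and using $\ell_j+1\le2\sqrt{M_j}$, we obtain

$$\frac{\|R_j\mathbf 1_{\Sigma_j}-g_j\|}{N\|\chi\|}\le\Big|\frac{R_j\sqrt{\ell_j}}N-1\Big|+\frac{2R_j}N+\frac1{\sqrt{M_j}} .$$

The ratio of consecutive primes tends to $1$. We can therefore let $\ell_0,\ell_1\to\infty$ with $\ell_1/\ell_0\to R_0^2/R_1^2$, and the right-hand side then tends to $0$. Partial Fourier sums of $g_0$ and $g_1$ of the same high order form the required pair. ∎

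**Proof of Theorem 5.1.** *First part.* We may assume $|\xi_j|=1$. Since $Q$ vanishes on $Z$, we have $\xi_j^*J\xi_j=0$. Let $\varepsilon\in(0,1)$. By the definition of $Z$ there are $v^0,v^1\in\Gamma$ and $R_0,R_1>0$ with

$$|v^0-R_0(\xi_0,0)|\le\varepsilon R_0,\qquad|v^1-R_1(0,\xi_1)|\le\varepsilon R_1 .$$

Apply Lemma 5.4. The function $g=\mathbf 1_{\Sigma_0}v^0+\mathbf 1_{\Sigma_1}v^1$ takes only the values $0,v^0,v^1$, all of which lie in $\Gamma$. Moreover

$$\|g-(f_0\xi_0,f_1\xi_1)\|\le\sum_{j=0,1}\big(\varepsilon\|R_j\mathbf 1_{\Sigma_j}\|+\varepsilon\|f_0\|\big)\le6\varepsilon\|f_0\| .$$

Lemma 5.3, used with error $\varepsilon\|f_0\|$, gives a periodic solution $\tilde x=\mathcal H_*^{-1}z$ with $\Delta\le7\varepsilon\|f_0\|$ and $\|\tilde x(s)\|_{\mathcal H}\ge c\|f_0\|$. Here $c>0$ depends only on $\mathcal H_*$. By Lemma 5.2,

$$\nu(t)\ge1-C(1+t)\varepsilon,$$

and $\varepsilon$ was arbitrary.

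*Second part.* Sufficiency is Augner's theorem. Suppose that $(\mathrm D_0)$ fails, so that $Q(v^n)<|v_0^n|^2/n$ for some $v^n\in\Gamma$. As $\Gamma$ is separated and contains $0$, both $(v_0^n,0)$ and $(0,v_1^n)$ lie in $\Gamma$. Hence $0\le Q(v_0^n,0)\le Q(v^n)$, and any limit point of $(v_0^n,0)/|v_0^n|$ is a unit vector $(\xi_0,0)\in Z$. In the same way, failure of $(\mathrm D_1)$ gives a unit vector $(0,\xi_1)\in Z$. If both fail, the first part applies. ∎

We can now determine the universally stabilising boundary conditions.

**Theorem 5.5.** *Let $\Gamma$ be a monotone boundary condition.*

1. *If $d_+,d_-\ge2$, then $\Gamma$ is universally stabilising if and only if (U) holds.*
2. *If $\min\{d_+,d_-\}\le1$, then (W) implies that $\Gamma$ is universally stabilising. For $\mathbb K=\mathbb C$ the converse holds as well.*

**Proof.** Sufficiency is contained in Theorem 3.1. If (W) holds and (U) fails, then $Z$ contains nonzero vectors $(\xi_0,0)$ and $(0,\xi_1)$, and for $d_\pm\ge2$ Theorem 5.1 applies. It remains to treat the case where (W) fails, i.e. some $v\in Z$ has $v_0\ne0\ne v_1$.

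Let $\mathbb K=\mathbb C$. Since $v_0^*Jv_0=v_1^*Jv_1$, Witt's extension theorem gives a matrix $U$ with $U^*JU=J$ and $Uv_0=v_1$. Take a branch of the logarithm whose cut is a ray from $0$ avoiding the spectrum of $U$. It satisfies $\log(1/\bar\lambda)=-\overline{\log\lambda}$. As $JU^*J=U^{-1}$, the matrix $Y=\log U$ satisfies $JY^*J=-Y$. Hence $P_0=-JY$ is skew-Hermitian.

For this $P_0$ and $\mathcal H=I$, the function $z(\zeta)=e^{\zeta Y}v_0$ is a stationary solution with trace $v$. For each $\varepsilon>0$ there is $R>0$ with $\operatorname{dist}(Rv,\Gamma)\le\varepsilon R$. Lemma 5.2 applied to $Rz$ gives $\nu(t)=1$ for all $t$.

Let $\mathbb K=\mathbb R$ and $d_\pm\ge2$. Choose planes in $\mathbb R^{d_\pm}$ containing $v_0^\pm$ and $v_1^\pm$, and identify each isometrically with $\mathbb C$. The preceding construction gives a skew-symmetric $P_0$ on the sum of the two planes. Extend it by zero on the orthogonal complement and argue as before. ∎

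**Remark 5.6.** The restriction to $\mathbb K=\mathbb C$ in the second part cannot simply be omitted. For $\mathbb K=\mathbb R$ and $d=d_+=1$ consider $v_1=-\max\{v_0,0\}$. For every admissible pair all solutions vanish after two transit times, although $(1,-1)\in Z$. We do not give a characterisation in the real case with $\min\{d_+,d_-\}\le1$.

## 6 A Wave Equation with Bounded Resolvent and No Uniform Decay

Consider Example 2.6 with $w\in\mathbb C^2$ and $\mathcal T=\rho^{-1}$, so that $\mathcal H=\operatorname{diag}(\rho^{-1},\rho^{-1})$:

$$\rho w_{tt}=(\rho^{-1}w_\zeta)_\zeta,\qquad u=-\phi(y). \tag{6.1}$$

Let $\psi\in C^\infty(\mathbb R)$ be nonincreasing with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. We take

$$\phi(y)=\Big(\frac{12y_0}{\sqrt{1+|y_0|^2}},\ y_1\Big)-\psi(|y|^2)\,y .$$

Derivatives of $\phi$ are understood on $\mathbb C^4=\mathbb R^8$.

**Theorem 6.1.** *The map $\phi$ is smooth, globally Lipschitz and monotone, and (6.1) is exponentially stable for $\rho=I$. Every $C^\infty$-neighbourhood of $I$ contains a real symmetric positive definite $\rho$ for which the following hold.*

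1. *The feedbacks $u=-Ky$, with $K$ in the closed convex hull of $\{\phi'(y):y\in\mathbb C^4\}$, are exponentially stabilising with constants independent of $K$.*
2. *For $\operatorname{Re}\lambda\ge0$ the map $\lambda-A:D(A)\to X$ is bijective, and $(\lambda-A)^{-1}$ is Lipschitz with a constant independent of $\lambda$.*
3. *There is $r_0>0$ such that*
$$\sup_{\|x\|_{\mathcal H}=r}\|S(t)x\|_{\mathcal H}=r,\qquad0<r\le r_0,\ t\ge0 .$$

**Remark 6.2.** For linear $A$ the second property implies exponential stability by the Gearhart-Greiner-Prüss Theorem. The first is a hypothesis of the type appearing in Kalman's conjecture. It is known that saturation can destroy uniform decay [6], but a saturated feedback has degenerate derivative at large amplitudes. In [4] stability of the linearisation fails to carry over to a quasilinear hyperbolic system, whose speeds depend on the state. Here the differential equation is linear and the semigroup is contractive.

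**Proof of Theorem 6.1.** Let $\mathcal H_*$ be the real density of Proposition 4.1 for $d_\pm=2$, and let $\rho^{-1}$ be its upper left block.

*First step: the linearisations.* The derivative of $y_0(1+|y_0|^2)^{-1/2}$ is symmetric and at least $(1+|y_0|^2)^{-3/2}I$. The derivative of $-\psi(|y|^2)y$ is symmetric and at least $-\psi(|y|^2)I$. Since $3^{3/2}<6$, we have $12(1+|y_0|^2)^{-3/2}\ge2\psi(|y|^2)$. Therefore, for some $\Lambda\ge2$, all $\phi'(y)$ lie in the compact convex set

$$\mathcal K=\{K=K^{\mathsf T}:\ \operatorname{diag}(\theta I,(1-\theta)I)\le K\le\Lambda I\ \text{ for some }\theta\in[0,1]\}.$$

In particular $\phi$ is Lipschitz and monotone. For each $K\in\mathcal K$ there is an end $j$ such that $u=-Ky$ implies

$$Q(v)=2\operatorname{Re}(Ky\mid y)\ge\tfrac12|y_j|^2+\Lambda^{-1}|u|^2\ge\Lambda^{-1}|v_j|^2 .$$

This is $(\mathrm D_j)$ with a constant independent of $K$, which proves assertion 1.

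Since $\phi(y)-\phi(\tilde y)=K(y-\tilde y)$ for some $K\in\mathcal K$, we also obtain

$$Q(v-\tilde v)\ge\Lambda^{-1}\min_j|v_j-\tilde v_j|^2,\qquad v,\tilde v\in\Gamma. \tag{6.2}$$

For $\tilde v=0$ this gives (W). So Theorem 3.1 yields exponential stability when $\rho$ is replaced by $I$.

*Second step: the resolvent.* Let $x,\tilde x\in D(A)$ and $\omega\in\mathbb R$. Put $z=\mathcal H(x-\tilde x)$ and $f=(i\omega-\mathfrak A)(x-\tilde x)$. Then $z'=i\omega J\mathcal H^{-1}z-Jf$ with $J\mathcal H^{-1}$ Hermitian, so

$$\|z\|_\infty\le\min_j|z(j)|+\|f\|_{L_2}.$$

By (2.1) and (6.2),

$$\min_j|z(j)|^2\le2\Lambda\operatorname{Re}(f\mid z)_{L_2}\le2\Lambda\|f\|_{L_2}\|z\|_\infty .$$

Hence $\|x-\tilde x\|_{\mathcal H}\le C_0\|f\|_{\mathcal H}$ with $C_0$ independent of $\omega$. By dissipativity, adding a nonnegative multiple of $x-\tilde x$ to $f$ does not decrease its norm. Thus

$$\|x-\tilde x\|_{\mathcal H}\le C_0\|(\lambda-A)x-(\lambda-A)\tilde x\|_{\mathcal H},\qquad\operatorname{Re}\lambda\ge0 .$$

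If $\operatorname{Re}\lambda_0\ge0$ and $\lambda_0-A$ is onto, Banach's fixed point theorem shows that $\lambda-A$ is onto for $|\lambda-\lambda_0|<1/C_0$. Starting from $\lambda_0=1$ we reach the whole closed half-plane. This proves assertion 2.

*Third step: absence of uniform decay.* For $n$ a power of two let $s_1,\dots,s_n\in\{\pm1\}$ be the Rudin-Shapiro signs, which satisfy $|\sum_ks_ke^{ikt}|\le\sqrt{2n}$ for all $t$ [13]. Put

$$f_0(t)=\sqrt{2/n}\sum_{k=1}^n\cos kt,\qquad f_1(t)=\sqrt{2/n}\sum_{k=1}^ns_k\cos kt .$$

Then $\|f_0\|=1$ and $|f_1|\le2$, while $\|f_0\|_{L_1}=O(n^{-1/2}\log n)$.

Since $\rho$ is real, the fundamental matrix of (6.1) is $\Phi_\omega=\operatorname{diag}(\Phi_\omega^+,\overline{\Phi_\omega^+})$, where $\Phi_\omega^+$ is the upper left block of the fundamental matrix for $\mathcal H_*$. As $\pm I\in SU(2)$, Proposition 4.1 provides $\Omega$ with $\Phi_{k\Omega}(1)$ arbitrarily close to $s_kI$ for $1\le k\le n$.

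Let $e\in\mathbb R^2$ be a unit vector and $\xi_0=(e,e)/\sqrt2$. Formula (5.1) gives a periodic solution with

$$z(t,0)=f_0(\Omega t)\xi_0,\qquad|z(t,1)-f_1(\Omega t)\xi_0|\le1/n,$$

and $\|z(s,\cdot)\|_{L_2}=1$ for some $s$. Let $\tilde x=\mu\mathcal H^{-1}z$, with $\mu>0$ chosen so that $\|\tilde x(s)\|_{\mathcal H}=r$. Then $\mu\le Cr\le1/4$ for $r\le r_0$, where $r_0$ depends only on $\rho$.

The vector $\mu(f_0\xi_0,f_1\xi_0)$ corresponds to $u=0$ and $y=\mu(f_0e,f_1e)$, so its distance from $\Gamma$ is at most $|\phi(y)|$. Here $|y_1|\le1/2$. If $|y_0|\le1/2$, then $\psi(|y|^2)=1$ and $|\phi(y)|\le12|y_0|$. If $|y_0|>1/2$, then $|\phi(y)|\le13$. In both cases $|\phi(y)|^2\le C|y_0|$, and therefore

$$\Delta\le C\|f_0\|_{L_1}^{1/2}+1/n\longrightarrow0\qquad(n\to\infty).$$

Lemma 5.2 now gives assertion 3. ∎

**Remark 6.3.** Every solution of (6.1) nevertheless tends to zero. For $x_0\in D(A)$ the traces are bounded, say $|y|\le R$ with $R\ge1$. Then $\phi(y)=Ky$ with $K=\int_0^1\phi'(sy)\,ds\in\mathcal K$ and $\theta\ge1/R$. So the inequality in $(\mathrm D_0)$ holds along the orbit, and Lemma 2.5 with (2.2) gives $S(t)x_0\to0$. Contractivity extends this to all $x_0\in X$.
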